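\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Qual}{\mathtt{Qual}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Pacesetters in Parallel Contests:\\ Existence and Quality of Equilibria Beyond Exact Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treasury with a fixed budget wants reviews for many proposals. Reviewers report nothing: they choose which proposals to review and at what quality, and are paid afterwards. We give a deterministic, anonymous reward scheme, with one budget shared by all proposals, that has a pure Nash equilibrium for any number of proposals and quality levels and for arbitrary monotone private costs, including time constraints. Every pure equilibrium approximates the full-information optimum within $2+\eps$ for total quality. The factor is $e+\eps$ when the scheme is set up for coverage, or for any other normalized monotone objective with diminishing returns. These bounds hold up to an additive loss of $O_\eps(W)$, where $W$ is the largest total quality that one reviewer can afford to produce. The scheme does not know $W$. Under the same kind of loss, no deterministic scheme beats $2$ for quality, and no symmetric one beats $1/(1-e^{-1/2})\approx 2.54$ for coverage. Two standard designs cannot guarantee any constant for quality: schemes with an exact potential, and schemes that strictly reward every improvement and always have a pure equilibrium.
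\end{abstract}

\section{Introduction}

Several blockchains let their users vote on which projects a common treasury should fund, and pay members of the community to review the proposals beforehand. The reviewers are pseudonymous and their promises cannot be enforced, so the treasury cannot run a procurement auction. It can only announce how its budget will be divided among the reviews that arrive.

Birmpas, Kovalchuk, Lazos and Oliynykov~\cite{BKLO} modelled this process as a collection of parallel contests. They asked for two things from a reward scheme: pure Nash equilibria should always exist, and every such equilibrium should compare well with a buyer who knows all costs and purchases reviews at cost. They showed that proportional rewards achieve this in two cases. With one proposal and three quality levels, a slightly modified rule approximates the total quality within a factor of $4$, up to the work of a constant number of reviewers. With many proposals and a single positive quality level, the proportional rule approximates the number of covered proposals within a factor of $3$, if its budget is doubled. They left open whether the results extend to richer strategy sets, whether quality can be guaranteed with many proposals and together with coverage, and which mechanism is the best possible.

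Rich strategy sets bring a new difficulty, which is that the designer does not know the \emph{scale} of the crowd. A typical reviewer may be able to write three reviews or three thousand, and in both cases she should be paid noticeably more for doubling her output. Rewards are bounded, so this incentive has to come from comparing reviewers with each other. Such comparisons invite the overtaking and undercutting that destroy pure equilibria in all-pay contests. We show that this conflict rules out two broad classes of mechanisms. We then resolve it with two small prizes, which lead the reviewers to reveal the scale through the work that they submit.

\subsection{Contributions}

We allow any number $m$ of proposals, quality levels $0,1,\dots,Q$, and arbitrary private costs that do not increase when an agent does less. Mechanisms are deterministic and may move money between proposals. Let $W$ be the largest total quality that a single agent can produce at a cost within the budget. A mechanism \emph{guarantees ratio $\alpha$} if, at every pure equilibrium, the optimum is at most $\alpha$ times the equilibrium value plus $C\cdot W$. Here $C$ may not depend on $m$, $Q$, the number of agents or their costs. Our results are the following.

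\begin{itemize}
\item We introduce the \emph{pacesetter mechanism} and show that it always has a pure Nash equilibrium (Theorem~\ref{thm:exist}). For every $\eps>0$, it guarantees ratio $2+\eps$ for quality, and ratio $e+\eps$ for any given normalized monotone objective with diminishing returns, such as coverage (Theorem~\ref{thm:poa}). For coarse correlated equilibria the ratios are $2+\eps$ and $2.77+\eps$ (Theorem~\ref{thm:cce}).

\item Quality and coverage are compatible. A single mechanism always has a pure equilibrium and guarantees ratios $4+\eps$ and $3e-2+\eps$ for the two objectives at once (Theorem~\ref{thm:both}).

\item No finite ratio for quality is guaranteed by the proportional mechanism (Proposition~\ref{prop:prop}), by any mechanism with an exact potential (Theorem~\ref{thm:pot}), or by any strictly monotone mechanism that has a pure equilibrium for all monotone costs (Theorem~\ref{thm:ramsey}). The last two statements hold even for one proposal and without anonymity.

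\item The ratio $2$ for quality is optimal, as was known for binary actions~\cite{CD}. For coverage, no mechanism that treats agents and proposals symmetrically beats $1/(1-e^{-1/2})\approx 2.54$. The bound rises to $e\approx 2.72$ if the mechanism also has an exact potential when each agent writes at most one review, as ours does (Theorem~\ref{thm:const}).
\end{itemize}

Our setting differs from that of~\cite{BKLO} in that the budget is pooled, both for the mechanism and for the optimum. Also, their coverage bound has no additive term, so it is not implied by ours.

\subsection{Related Work}

Mavronicolas and Spirakis~\cite{MS} study the game of~\cite{BKLO} with one proposal and many quality levels. They show that proportional rewards may have no pure equilibrium. They also give an exact potential for anonymous payments that depend only on an agent's quality and on how many agents chose it. Elkind, Ghosh and Goldberg~\cite{EGG} obtain an exact potential for simultaneous contests with equally shared prizes.

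The closest work is that of Anagnostides et al.~\cite{CD} on compensation design. For agents who only decide whether to participate, and a monotone submodular objective, they pay each agent her relative marginal contribution. This game has an ordinal potential, and its price of anarchy tends to $2$ as individual costs become small, which is optimal for deterministic rules. For agents who choose sets of actions, out of $m$ in total, they give a randomized rule with price of anarchy $O(\log m)$. They prove lower bounds of $\Omega(\log m)$ for randomized rules and $\Omega(m)$ for deterministic rules, using a single agent. Our model contains their model with sets of actions and submodular values. Theorem~\ref{thm:poa} shows that a deterministic rule achieves a constant there, once an additive loss of $O(W)$ is allowed. Our payments to ordinary agents are a logarithmic variant of their rule, with an offset in the denominator as in the modified rule of~\cite{BKLO}.

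In budget feasible mechanism design~\cite{Singer,AGN}, the agents report their costs. Neogi, Pashkovich and Swamy~\cite{NPS} consider agents who supply sets of items, and obtain truthful constant approximations to an optimum from which one agent is removed. Our benchmark is of the same kind. One of their subroutines uses the second largest individual optimum as a target. A similar quantity appears in our equilibrium, although nobody reports it.

Finally, our work belongs to the study of utility design~\cite{Vetta,Gairing}, where existence is usually proved with a potential~\cite{MoSh}. For certain classes of sharing rules, potentials are even necessary~\cite{GMW}. In our problem an exact potential costs an unbounded factor, which can be avoided while keeping pure equilibria. Our score function follows the non-oblivious local search of Filmus and Ward~\cite{FW} (see also~\cite{Gairing}), with a different weight. Our efficiency proofs are in the style of smoothness arguments~\cite{Rough}. The use of Ramsey's theorem to make a rule depend only on relative order is familiar from other areas~\cite{Yao,NS}.

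\section{Preliminaries}

There are $n\ge2$ agents and $m$ proposals, and the total budget is normalized to $1$. Agent $i$ chooses a \emph{bundle} $\q_i\in\{0,1,\dots,Q\}^m$, where $q_{ij}$ is the quality of her review of proposal $j$ and $0$ means no review. The \emph{size} of a bundle $a$ is $|a|=\sum_j a_j$. We view $a$ as a collection of $|a|$ \emph{units}, of which $a_j$ belong to proposal $j$.

Agent $i$ has a private cost function $c_i$ with values in $[0,\infty]$. We assume only that $c_i(0)=0$ and that $c_i(a)\le c_i(b)$ whenever $a\le b$ coordinatewise. The costs of~\cite{BKLO} are the special case in which $c_i(a)=\sum_j s_{ij}f(a_j)$ if this sum is at most a time limit $T$, and $c_i(a)=\infty$ otherwise. A bundle that costs more than $1$ is strictly dominated by doing nothing, so we remove it from the agent's strategies. This does not change the pure equilibria. The remaining bundles are \emph{available}, and $W$ is the largest size of a bundle that is available to some agent.

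A \emph{mechanism} maps each profile $\q=(\q_1,\dots,\q_n)$ to payments $p_i(\q)\ge0$, such that $\sum_i p_i(\q)\le1$ and $p_i(\q)=0$ whenever $\q_i=0$. It knows nothing about the costs, and in particular it does not know $W$. The utility of agent $i$ is $u_i(\q)=p_i(\q)-c_i(\q_i)$. A profile is a \emph{pure Nash equilibrium} if $u_i(\q)\ge u_i(a,\q_{-i})$ for every agent $i$ and every bundle $a$ available to her. A distribution over profiles of available bundles is a \emph{coarse correlated equilibrium} if these inequalities hold in expectation.

\subsection{Objectives}

An \emph{objective} is a function $v:\mathbb{Z}_{\ge0}^m\to\mathbb{R}$ with $v(0)=0$ that is monotone, has diminishing returns, and is normalized so that a unit is worth at most $1$. That is, for all $X\le X'$ and every unit vector $\mathbf e_j$,
\[
0\le v(X'+\mathbf e_j)-v(X')\le v(X+\mathbf e_j)-v(X)\le1 .
\]
For a list $S$ of bundles, such as a profile, $v(S)$ is the value of their sum. The two objectives of~\cite{BKLO} are \emph{quality} and \emph{coverage}:
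\[
\Qual(\q)=\sum_i|\q_i|,\qquad \Cov(\q)=\Big|\Big\{j:\sum_i q_{ij}\ge1\Big\}\Big| .
\]
After scaling, any monotone submodular function of the set of covered proposals that vanishes on the empty set is also an objective. We call $v$ \emph{additive} if it is linear, as quality is.

We write $S+a$ and $S-a$ for adding and deleting one entry of a list, and $v(a\mid S)=v(S+a)-v(S)$. We use the same notation for other functions of lists. Note that $0\le v(a\mid S)\le|a|$, and that $v(a\mid S)$ does not increase when $S$ grows. If $S'$ is a random sublist that contains each entry of $S$ with probability at least $t$, then
\begin{equation}\label{eq:sample}
\E[v(S')]\ge t\cdot v(S).
\end{equation}
Indeed, if we insert the entries in a fixed order, each entry of $S'$ adds at least as much as it does in $S$.

\subsection{Price of Anarchy}

A profile $\y$ is \emph{affordable} if $\sum_i c_i(\y_i)\le1$. We define
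\[
\OPT=\max_{\y\text{ affordable}}v(\y),\qquad
\OPT_r=\max_{\y\text{ affordable}}\ \min_{|R|\le r}v(\y_{-R}),
\]
where $\y_{-R}$ omits the agents in $R$. Clearly $\OPT\le\OPT_r+rW$. Moreover, $\OPT$ is at least the optimum of~\cite{BKLO}, which may spend only $1/m$ on each proposal.

\begin{definition}
A mechanism, specified for all $n$, $m$ and $Q$, \emph{guarantees ratio $\alpha$} for an objective $v$ if there is a constant $C$ such that, for all $n,m,Q$ and all costs, every pure Nash equilibrium $\q$ satisfies $\OPT\le\alpha\cdot v(\q)+C\cdot W$.
\end{definition}

Thus $\alpha$ bounds the price of anarchy, in the limit, on instances where $W$ is small compared with $\OPT$. The additive term is unavoidable. If only one agent can work and each nonzero bundle costs her $1$, then doing nothing is an equilibrium of every mechanism, while the optimal quality is $W$.

\subsection{The Pacesetter Mechanism}

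For a list $S$, let $S_t$ keep each entry independently with probability $t$. The \emph{score} of $S$ is
\[
F(S)=\int_0^1 e^t\,\varphi_S(t)\,dt,\qquad\text{where }\varphi_S(t)=\E[v(S_t)].
\]
The mechanism has one integer parameter $L\ge8$, which controls its accuracy. Let $\gamma=1-4/L$.

\begin{definition}[Pacesetter mechanism]
The \emph{bar} of a profile $\q$ is $h=h(\q)=\max\{L,\max_i|\q_i|\}$. Agents with $|\q_i|=h$ are \emph{pacesetters}, and all others are \emph{followers}. Let $S=S(\q)$ be the list of the followers' bundles. A follower $i$ is paid
\[
p_i(\q)=\gamma\cdot\ln\frac{Lh+F(S)}{Lh+F(S-\q_i)} ,
\]
and a pacesetter $i$ is paid
\[
p_i(\q)=\begin{cases}
0,&\text{if there are three or more pacesetters,}\\
1/L,&\text{if she is the only pacesetter and }h>L,\\
2/L,&\text{otherwise.}
\end{cases}
\]
\end{definition}

While the bar stays fixed, the followers play a potential game that is calibrated to it. The prizes serve to put the bar in the right place. Anyone can earn $1/L$ by raising it, so it cannot stay low when many agents are able to do more. Two agents who hold it together earn $2/L$ each, which is enough to keep both from raising or abandoning it. The zero payment stops a third agent from joining them. In particular, an agent's payment is not monotone in her own work.

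\subsection{The Choice of the Score $F$}

For an additive objective we have $F=v$, because $\int_0^1te^t\,dt=1$. For coverage, the $k$-th review of a proposal adds $\int_0^1t(1-t)^{k-1}e^t\,dt$ to the score, which gives the weights $1,\ 3-e,\ 11-4e$, and so on. From now on we set
\[
(\rho,\kappa)=(2,1)\ \text{ if $v$ is additive},\qquad(\rho,\kappa)=(e,e-1)\ \text{ otherwise},
\]
and $D(S)=\sum_{a\in S}F(a\mid S-a)$. The weight $e^t$ is chosen for part (ii) of the next lemma. When the agents deviate to an optimal profile, the term $F(S)$ will pay for their costs, and the term $D(S)$ for the rewards that they give up.

\begin{lemma}\label{lem:score}
For all lists $S$ and $Y$ and every bundle $a$, the following hold.
\begin{enumerate}
\item[(i)] We have $0\le F(a\mid S)\le|a|$, and $F(a\mid S)$ does not increase when $S$ grows. Moreover, $D(S)\le F(S)$ and $v(S)\le F(S)\le\kappa\, v(S)$.
\item[(ii)] $\sum_{b\in Y}F(b\mid S)\ge v(Y)-\rho\, v(S)+F(S)+D(S)$.
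\end{enumerate}
\end{lemma}

\begin{proof}
We have $F(a\mid S)=\int_0^1te^t\,\E[v(a\mid S_t)]\,dt$, so the first two claims follow from the same properties of $v$. Inserting the entries of $S$ one at a time then gives $D(S)\le F(S)$. The last claim of (i) follows from $t\,v(S)\le\varphi_S(t)\le v(S)$, and from $F=v$ in the additive case.

If $v$ is additive, then $F(S)=D(S)=v(S)$ and (ii) is an equality. In general, $\varphi_S'(t)=\sum_{a\in S}\E[v(a\mid(S-a)_t)]$, so integration by parts gives
\[
D(S)=\int_0^1te^t\varphi_S'(t)\,dt=e\,v(S)-F(S)-\int_0^1te^t\varphi_S(t)\,dt .
\]
By diminishing returns and monotonicity, $\sum_{b\in Y}v(b\mid S_t)\ge v(Y)-v(S_t)$. Therefore
\[
\sum_{b\in Y}F(b\mid S)\ge v(Y)-\int_0^1te^t\varphi_S(t)\,dt=v(Y)-e\,v(S)+F(S)+D(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:budget}
Every follower is paid at most $1/L$, and
\[
\sum_ip_i(\q)\le\frac4L+\frac{\gamma\,D(S)}{F(S)+(L-1)h}\le1 .
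\]
\end{lemma}

\begin{proof}
For a follower $i$, let $d_i=F(\q_i\mid S-\q_i)\le h$. Since $\ln(1+x)\le x$, she is paid at most $\gamma d_i/(Lh+F(S-\q_i))$. The denominator is at least $Lh$, and also at least $F(S)+(L-1)h$. The pacesetters receive at most $4/L$ in total, and $\sum_id_i=D(S)\le F(S)$.
\end{proof}

\section{The Pacesetter Mechanism: Equilibria and Guarantees}

\subsection{Existence of Pure Nash Equilibria}

We first determine the bar from the costs alone. We then maximize a potential over a restricted set of profiles, and check that no agent wants to leave this set.

\begin{theorem}\label{thm:exist}
For every objective, all $n,m,Q$ and all monotone costs, the pacesetter mechanism has a pure Nash equilibrium. The same holds for any convex combination of pacesetter mechanisms that have the same $L$ and different objectives.
\end{theorem}

\begin{proof}
Let $\ell_i$ be the largest size of a bundle that costs agent $i$ at most $1/L$, and rename the agents so that $\ell_1\ge\ell_2\ge\dots\ge\ell_n$. Set
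\[
h=\max\{L,\ell_2\},\qquad A=\{i\in\{1,2\}:\ell_i\ge h\}.
\]
Every agent outside $A$ has $\ell_i\le h$, and if $h>L$ then $A=\{1,2\}$. For $i\in A$, let $a_i$ be her cheapest bundle of size exactly $h$. Deleting units does not increase costs, so $c_i(a_i)\le1/L$.

Let $\mathcal D$ be the set of profiles of available bundles in which each $i\in A$ plays $a_i$, every bundle has size at most $h$, and at most two bundles have size $h$. This set is finite and nonempty. In each of its profiles the bar is $h$ and every pacesetter is paid $2/L$. For $\q\in\mathcal D$, define
\[
\Phi(\q)=\gamma\ln\big(Lh+F(S(\q))\big)+\frac2L\cdot\big|\{i:|\q_i|=h\}\big|-\sum_ic_i(\q_i).
\]
If $i\notin A$, then $(0,\q_{-i})\in\mathcal D$ and $u_i(\q)=\Phi(\q)-\Phi(0,\q_{-i})$. We claim that a maximizer $\q$ of $\Phi$ over $\mathcal D$ is an equilibrium of the whole game.

Consider first an agent $i\notin A$. She does not gain from any deviation that stays in $\mathcal D$, and in particular $u_i(\q)\ge0$. She can leave $\mathcal D$ in two ways. She can become a third pacesetter, and be paid nothing. Or she can choose a size larger than $h$, and be paid $1/L$ for a bundle that costs her more than $1/L$. Neither is profitable.

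Now consider $i\in A$. Her utility is $2/L-c_i(a_i)\ge1/L$. Another bundle of size $h$ earns the same payment and is not cheaper. A larger bundle earns $1/L$. A smaller bundle makes her a follower, because either $h=L$ or the other member of $A$ keeps the bar at $h$. She then earns at most $1/L$ by Lemma~\ref{lem:budget}. So she has no profitable deviation either.

Finally, $h$, $A$, $\mathcal D$ and the prizes do not depend on the objective. For a convex combination of mechanisms, the same proof applies to the corresponding combination of the functions $\Phi$.
\end{proof}

\subsection{Approximation Guarantees}

All our guarantees follow from one set of deviations. If the bar is too low, many agents can collect a prize by raising it. Otherwise, nearly all of an optimal solution fits below the bar.

\begin{lemma}\label{lem:dev}
Let $r\ge1$ be an integer with $\OPT_r>0$, and let $U=(1-1/L)\,\OPT_r$. There is an affordable profile $\y'$ with the following property. For every profile $\q$, write $h=h(\q)$, $S=S(\q)$, $N=F(S)+(L+1)h$, and
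\[
\Gamma(\q)=\sum_i\big(p_i(\y_i',\q_{-i})-p_i(\q)\big).
\]
Then at least one of the following holds:
\begin{align}
\Gamma(\q)&\ge\frac rL-1,\label{eq:low}\\
\Gamma(\q)&\ge1-\frac8L+\gamma\cdot\frac{U-\rho\,v(S)-(L+4)h}{N}.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Let $\y$ attain $\OPT_r$, and note that $n>r$. Let $R$ consist of $r$ agents with the largest bundles in $\y$. Let $s$ be the smallest size among them, and let $s'=\max\{s,L\}$. From each bundle of size exactly $s'$ that belongs to an agent outside $R$, delete one uniformly random unit. Each unit survives with probability at least $1-1/L$. By \eqref{eq:sample}, applied to the list of units of $\y_{-R}$, some outcome $\y'$ satisfies $v(\y'_{-R})\ge U$. This profile is affordable. It has $|\y'_i|\ge s$ for $i\in R$, and $|\y_i'|<s'$ for $i\notin R$. Now fix $\q$.

\paragraph{Case 1: $h<s$.} An agent of $R$ who deviates becomes the only pacesetter, with a bar above $L$, and is paid $1/L$. Since $\sum_ip_i(\q)\le1$, we obtain \eqref{eq:low}.

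\paragraph{Case 2: $h\ge s$.} Then $h\ge s'$. Let $I$ be the set of agents outside $R$, excluding the pacesetter of $\q$ if there is exactly one. The list $Y=(\y_i')_{i\in I}$ has $v(Y)\ge U-h$. If $i\in I$ deviates to $\y_i'$, then the bar remains $h$, she is a follower, and the other agents keep their roles. Let $S_{-i}$ be the sublist of $S$ that belongs to the other agents, and let $d=F(\y_i'\mid S_{-i})\le h$. Using $\ln(1+x)\ge x/(1+x)$ and Lemma~\ref{lem:score}(i),
\[
p_i(\y_i',\q_{-i})=\gamma\ln\Big(1+\frac{d}{Lh+F(S_{-i})}\Big)\ge\frac{\gamma\,d}{Lh+F(S_{-i})+d}\ge\frac{\gamma\,F(\y_i'\mid S)}{N}.
\]
Payments are nonnegative, so summing over $I$ and applying Lemma~\ref{lem:score}(ii) gives
\[
\sum_ip_i(\y_i',\q_{-i})\ge\gamma\cdot\frac{U-h-\rho\,v(S)+F(S)+D(S)}{N}.
\]
On the other hand, $D(S)\le N-2h$, so Lemma~\ref{lem:budget} gives
\[
\sum_ip_i(\q)\le\frac4L+\gamma\cdot\frac{D(S)}{N-2h}\le\frac4L+\gamma\cdot\frac{D(S)+2h}{N}.
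\]
Subtracting, and substituting $F(S)=N-(L+1)h$ and $\gamma-4/L=1-8/L$, yields \eqref{eq:high}.
\end{proof}

\begin{theorem}\label{thm:poa}
For every objective $v$ and all monotone costs, every pure Nash equilibrium $\q$ of the pacesetter mechanism satisfies
\[
\OPT_{3L}\le\Big(\rho+\frac{36}L\Big)v(\q)+5L\,h(\q)
\quad\text{and}\quad
\OPT\le\Big(\rho+\frac{36}L\Big)v(\q)+8L\max\{W,L\}.
\]
Hence it guarantees ratio $2+36/L$ for additive objectives, and $e+36/L$ for all objectives.
\end{theorem}

\begin{proof}
For the first inequality we may assume $\OPT_{3L}>0$. Apply Lemma~\ref{lem:dev} with $r=3L$. Summing the equilibrium conditions gives $\Gamma(\q)\le\sum_ic_i(\y_i')\le1$. This excludes \eqref{eq:low}, so \eqref{eq:high} holds. As $\gamma L=L-4$, we get
\[
U\le\rho\,v(S)+(L+4)h+\frac{8}{L-4}\,N .
\]
We have $v(S)\le v(\q)$ and $N\le(e-1)v(\q)+(L+1)h$. For $L\ge8$ we also have $8/(L-4)\le16/L$ and $8(L+1)/(L-4)\le18$. Thus $U\le(\rho+28/L)\,v(\q)+(L+22)h$. Multiplying by $L/(L-1)\le1+8/(7L)$ proves the first inequality.

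The second inequality follows from $\OPT\le\OPT_{3L}+3LW$ and $h(\q)\le\max\{W,L\}$. For the last claim we can take $C=8L^2$, since $W=0$ implies $\OPT=0$.
\end{proof}

\begin{remark}
The first inequality is informative even when a few agents are very large. For quality we have $h(\q)\le\Qual(\q)+L$, so $L=8$ gives $\OPT_{24}\le47\cdot\Qual(\q)+320$ on every instance. We have not tried to optimize these constants.
\end{remark}

Theorem~\ref{thm:exist} does not say that the agents will find a pure equilibrium. Nearly the same guarantee holds for coarse correlated equilibria, which include mixed equilibria and the limits of no-regret play.

\begin{theorem}\label{thm:cce}
For every objective $v$ and all monotone costs, every coarse correlated equilibrium of the pacesetter mechanism satisfies
\[
\OPT\le\big(\rho'+O(1/L)\big)\,\E[v(\q)]+O(L)\cdot\max\{W,L\},
\]
where $\rho'=2$ if $v$ is additive and $\rho'=2.77$ otherwise. The hidden constants are absolute.
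\end{theorem}

\begin{proof}
We may assume $\OPT_{9L}>0$, and apply Lemma~\ref{lem:dev} with $r=9L$. Let $\sigma=\rho+8\kappa/(L-4)<7$. For a profile $\q$, put $Z=v(S)+(L+1)h$, so that $Z\le N\le\kappa Z$. Put also $\xi=\sigma Z/U$ and $z=\sqrt{Z/N}$. Since $\rho\,v(S)+(L+4)h\le\rho Z$, inequality \eqref{eq:high} implies
\[
\Gamma(\q)-1\ge\gamma\cdot\frac{U-\sigma Z}{N}=\gamma\sigma z^2\Big(\frac1\xi-1\Big).
\]
For every $b>0$ we have $z^2/\xi+b^2\xi\ge2bz$, and hence $z^2(1/\xi-1)\ge b^2(1-\xi)-(z-b)^2$. If $v$ is additive, then $z=1$, and we take $b=1$ and $\delta=0$. Otherwise $0.76\le z\le1$, and we take $b=0.88$ and $\delta=(0.12/0.88)^2$. In both cases,
\[
\Gamma(\q)-1\ge\gamma\sigma b^2(1-\delta-\xi).
\]
This also holds under \eqref{eq:low}, where the left side is at least $7$. So it holds for every profile.

The equilibrium conditions give $\E[\Gamma(\q)]\le1$. Therefore $\E[\xi]\ge1-\delta$, that is, $U\le\sigma\,\E[Z]/(1-\delta)$. The theorem follows from $Z\le v(\q)+(L+1)\max\{W,L\}$ and $\OPT\le\OPT_{9L}+9LW$, together with $e/(1-\delta)<2.77$.
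\end{proof}

\subsection{Quality and Coverage at the Same Time}

\begin{theorem}\label{thm:both}
Pay each agent the average of her payments under the pacesetter mechanisms for quality and for coverage, with the same $L$. For all monotone costs, this mechanism has a pure Nash equilibrium. It guarantees both ratio $4+O(1/L)$ for quality and ratio $3e-2+O(1/L)$ for coverage.
\end{theorem}

\begin{proof}
Existence is part of Theorem~\ref{thm:exist}. Let $\q$ be an equilibrium and let $v$ be either objective. We may assume $\OPT_{5L}>0$. Apply Lemma~\ref{lem:dev} to the mechanism for $v$ with $r=5L$, obtaining $\y'$ and $\Gamma$. Let $\widetilde\Gamma$ be the same sum for the other mechanism, with the same $\y'$. The equilibrium conditions give $(\Gamma(\q)+\widetilde\Gamma(\q))/2\le1$, and the budget constraint gives $\widetilde\Gamma(\q)\ge-1$. So $\Gamma(\q)\le3$, which excludes \eqref{eq:low}. By \eqref{eq:high},
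\[
U\le\rho\,v(S)+(L+4)h+\frac{2+8/L}{\gamma}\,N\le\big(\rho+2\kappa+O(1/L)\big)v(\q)+O(L)\,h .
\]
We conclude as in Theorem~\ref{thm:poa}. The factor $\rho+2\kappa$ is $4$ for quality and $3e-2$ for coverage.
\end{proof}

\section{Other Mechanisms: Lower Bounds}

\subsection{The Proportional Mechanism}

The proportional mechanism of~\cite{BKLO} assigns $\beta=1/m$ to each proposal. For $Q=1$, it divides this amount equally among the reviewers of the proposal. Its performance for quality with many proposals was left open there.

\begin{proposition}\label{prop:prop}
The proportional mechanism guarantees no finite ratio for quality. This holds even for $Q=1$, with the costs and the optimum of~\cite{BKLO}.
\end{proposition}

\begin{proof}
Fix integers $k\ge2$ and $a\ge1$. There are $n=k^2a+ka$ identical agents, with time limit $T=\beta/n$. There are $k$ easy proposals, which cost $T/k$ each, and $k^2$ hard ones, which cost $T$ each. Let each hard proposal have $a$ reviewers, and let the remaining $ka$ agents review all easy proposals. Every agent has utility $\beta/a-T\ge0$. Moving to a new hard proposal gives her less, and any set of $j\le k$ easy proposals gives her at most $(j/k)(\beta/a-T)$. So this is an equilibrium, and its quality is $2k^2a$.

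The optimum can let everyone review all easy proposals, spending $\beta/k$ on each and obtaining quality above $k^3a$. Since $W=k$, letting $a$ grow rules out every ratio below $k/2$.
\end{proof}

\subsection{Mechanisms with an Exact Potential}

A mechanism has an \emph{exact potential} if there is a function $g$ with $g(0)=0$ and $p_i(\q)=g(\q)-g(0,\q_{-i})$ for all $i$ and $\q$. Since idle agents are paid nothing, this is the same as saying that its game with zero costs is an exact potential game~\cite{MoSh}. If $k\ge1$ agents are active in $\q$, then one of them is paid at most $1/k$. Removing her and using induction gives
\begin{equation}\label{eq:harm}
0\le g(\q)\le H_k=1+\tfrac12+\dots+\tfrac1k .
\end{equation}
A constant ratio would use up a constant amount of this range at every scale. The next proof extends to many competing agents the idea behind the single-agent logarithmic bound of~\cite{CD}.

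\begin{theorem}\label{thm:pot}
Let $mQ\ge2$. Every mechanism with an exact potential has an instance with identical agents, linear costs and a time limit, in which the optimal quality is $\OPT=nW$ and some pure Nash equilibrium $\q$ has
\[
\Qual(\q)\le\frac{2H_n}{\log_2(mQ)}\cdot\OPT .
\]
Hence no such mechanism guarantees a finite ratio for quality, even for $m=1$ or for $Q=1$.
\end{theorem}

\begin{proof}
For $w=1,2,4,\dots$, let
\[
G(w)=\max\Big\{g(\q)-\frac{\Qual(\q)}{nw}\ :\ |\q_i|\le w\text{ for all }i\Big\},
\]
and let $\q^w$ be a maximizer. By \eqref{eq:harm}, $0\le G(w)\le H_n$. Using $\q^w$ as a candidate for $G(2w)$ gives
\[
G(2w)-G(w)\ge\frac{\Qual(\q^w)}{2nw}.
\]
There are more than $\log_2(mQ)$ powers of two with $w\le mQ$. Summing over them shows that one has $\Qual(\q^w)\le2H_n\,nw/\log_2(mQ)$.

For this $w$, let every unit cost $1/(nw)$, and let the time limit be $1/n$. The available bundles are those of size at most $w$, so $W=w$ and $\OPT=nw$. The profile $\q^w$ maximizes an exact potential of this game, so it is an equilibrium. To rule out a ratio $\alpha$ with constant $C$, take $n>2C$ and then let $mQ$ grow.
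\end{proof}

\subsection{Strictly Monotone Mechanisms}

Let $m=1$. A mechanism is \emph{strictly monotone} if each $p_i$ is nondecreasing in the quality of agent $i$, and strictly increasing whenever some other agent is active. The proportional and modified proportional mechanisms have this property. The next theorem assumes no potential of any kind.

\begin{theorem}\label{thm:ramsey}
For all $n\ge2$ and $\theta>0$ there is a $Q$ such that every strictly monotone mechanism for one proposal has one of the following defects.
\begin{itemize}
\item For some monotone costs, there is no pure Nash equilibrium.
\item For some monotone costs, the optimal quality is $nW>0$ and some pure Nash equilibrium has quality at most $\theta W$.
\end{itemize}
Hence no strictly monotone mechanism that always has a pure Nash equilibrium guarantees a finite ratio for quality.
\end{theorem}

\begin{proof}
Let $\eta=1/(2n(n+1))$ and $M=n^2+n+1$, and fix an integer $K\ge\max\{2,n/\theta\}$. The \emph{order type} of a profile records which entries are zero and how any two entries compare. A profile is determined by its order type and its set of positive entries.

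Set $Q=K^J$. For each $d\le n$, color every $d$-element subset of $\{K,K^2,\dots,K^J\}$ by the numbers $\lfloor p_i(\q)/\eta\rfloor$, listed over all agents $i$ and all order types of profiles $\q$ with this set of positive entries. The number of colors is bounded in terms of $n$. Ramsey's theorem~\cite{Ramsey} states that, for given $d$ and a given number of colors, every sufficiently large set contains a subset of any prescribed size whose $d$-element subsets all have one color. We apply it for $d=1,\dots,n$ in turn. For $J$ large enough, independently of the mechanism, we obtain powers $w_1<\dots<w_M$ of $K$ with the following property:
\begin{quote}
$(*)$ If two profiles with entries in $\{0,w_1,\dots,w_M\}$ have the same order type, then each agent's payments in them differ by less than $\eta$.
\end{quote}

Give agent $i$ the \emph{steps} $w_{i+n\ell}$ for $\ell=0,\dots,n$, where step $w_{i+n\ell}$ costs $2\eta\ell$. Any other positive quality costs her as much as her next step above it, and is unavailable if there is none. These costs are monotone, and no two agents share a step. If this instance has no pure equilibrium we are done, so let $\q$ be one.

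We claim that every entry of $\q$ lies in $\{0,w_1,\dots,w_{n^2}\}$. This is clear if $\q=0$. Otherwise, strict monotonicity makes every agent active, since her first step is free. It then forces every agent to play one of her steps. Suppose that an agent plays $w_k$ with $k>n$, and that nobody plays any of $w_{k-n+1},\dots,w_{k-1}$. Moving down to $w_{k-n}$ preserves the order type, so by $(*)$ she loses less than $\eta$ while saving $2\eta$. This is impossible at an equilibrium. Thus the smallest index in use is at most $n$, and consecutive indices in use differ by less than $n$. The claim follows.

Now give every agent the additional step $w_M$, at cost $2\eta(n+1)=1/n$, and extend the costs by the same rule. By the claim, the deviations of agent $i$ to $w_M$ and to $w_{i+n^2}$ lead to the same order type. The former pays less than $\eta$ more and costs $2\eta$ more, so it is not profitable. The other newly available qualities cost as much as $w_M$ and pay no more. Hence $\q$ is still an equilibrium. In the new instance $W=w_M$ and $\OPT=nW$, while $\Qual(\q)\le nW/K\le\theta W$.

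To rule out a ratio $\alpha$ with constant $C$, take $\theta=1$ and $n>\alpha+C$.
\end{proof}

\subsection{The Constants $2$ and $e$}

A mechanism is \emph{symmetric} if an agent's payment depends only on her bundle and on the multiset of the other nonzero bundles, and does not change when the proposals are renamed. The pacesetter mechanisms for quality and for coverage are symmetric.

\begin{theorem}\label{thm:const}
The following hold even on instances with $Q=W=1$ and monotone costs.
\begin{enumerate}
\item[(i)] No mechanism guarantees a ratio below $2$ for quality.
\item[(ii)] No symmetric mechanism guarantees a ratio below $1/(1-e^{-1/2})$ for coverage.
\item[(iii)] No symmetric mechanism guarantees a ratio below $e$ for coverage, if it has an exact potential on the profiles in which every agent writes at most one review.
\end{enumerate}
\end{theorem}

Part (i) is a version of the lower bound of~\cite{CD}, which we include for completeness. Part (iii) applies to the pacesetter mechanism, so the constant $e$ in Theorem~\ref{thm:poa} is tight.

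Fix a symmetric mechanism. For $X\in\mathbb{Z}_{\ge0}^m$, let $\q(X)$ be a profile in which, for each $j$, exactly $X_j$ agents review proposal $j$ and nothing else. Let $\pi_j(X)$ be the payment of a further agent who reviews only $j$. By symmetry,
\begin{equation}\label{eq:sym}
\pi_j(X)=\pi_{j'}(X)\quad\text{whenever }X_j=X_{j'}.
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $0<\eps<1/4$, let $M\le m$ be sufficiently large in terms of $\eps$, and let $\lambda_1,\dots,\lambda_M\in[0,1]$. Let $X_j$ be independent Poisson variables with means $\lambda_j$ for $j\le M$, and let $X_j=0$ for $j>M$. Suppose that
\[
\sum_{j\le M}(1-\lambda_j)\,\E[\pi_j(X)]\le1+\eps .
\]
Then some instance with $W=1$ has optimal coverage at least $(1-4\eps)M$, and a pure Nash equilibrium with coverage at most $\sum_{j\le M}(1-e^{-\lambda_j})+\eps M$.
\end{lemma}

\begin{proof}
For $k\ge0$, let $A_k=\{j\le M:X_j=k\}$ and $\Lambda_k=\sum_{j\in A_k}\lambda_j$. Let $I_k=(k+1)|A_{k+1}|$, which is the number of agents who review a proposal of $A_{k+1}$. Then
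\[
I_k-\Lambda_k=\sum_{j\le M}\big((k+1)\,\mathbf 1[X_j=k+1]-\lambda_j\,\mathbf 1[X_j=k]\big).
\]
The terms are independent, have mean zero, and have second moment at most $(k+2)/k!$. Hence $\Delta=\sum_k|I_k-\Lambda_k|$ has expectation $O(\sqrt M)$. The coverage of $\q(X)$ has mean $\sum_j(1-e^{-\lambda_j})$ and variance at most $M$. By Markov's inequality, $\Pi=\sum_{j\le M}(1-\lambda_j)\pi_j(X)$ is at most $1+2\eps$ with probability at least $\eps/(1+2\eps)$. For large $M$ we can therefore fix an outcome $X$ with $\Pi\le1+2\eps$, with $\Delta\le\eps M$, and with coverage at most $\eps M$ above its mean.

We now build the instance. For each $k$, match $\min\{I_k,|A_k|\}$ of the agents who review a proposal of $A_{k+1}$ to distinct proposals of $A_k$. Each agent of $\q(X)$ can write a single review at no cost, either for her current proposal or for her matched one, if she has one. For every unmatched proposal $j\le M$, add an idle agent who can review only $j$, at cost $\pi_j(X)$. No other nonzero bundles are available.

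A matched agent sees the same number of other reviewers on her two proposals, so by \eqref{eq:sym} they pay her equally. The idle agents are indifferent about entering. Hence $\q(X)$ is an equilibrium.

To bound the optimum, move every matched agent to her matched proposal. The number of unmatched proposals in $A_k$ is $b_k=\max\{|A_k|-I_k,0\}$. Suppose for a moment that reviews can be bought fractionally, and buy $\min\{b_k,|A_k|-\Lambda_k\}$ reviews from the idle agents of $A_k$, for each $k$. This leaves at most $\Delta$ of the $M$ proposals uncovered. It costs at most $\Pi$, because $\pi_j(X)$ is constant on each $A_k$. Dividing the purchase by $1+2\eps$ makes it affordable and loses at most $2\eps M$ proposals. Buying whole reviews instead, cheapest first, loses at most one more. So $\OPT\ge M-3\eps M-1\ge(1-4\eps)M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(i) Let $m=1$ and $n=2k+1$, and identify a profile with its set of active agents. By the budget constraint,
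\[
\sum_{|A|=k}\ \sum_{i\notin A}p_i(A\cup\{i\})\le\binom n{k+1}=\binom nk .
\]
So some $A$ of size $k$ has $\sum_{i\notin A}p_i(A\cup\{i\})\le1$. Give its members cost $0$, and give each $i\notin A$ cost $p_i(A\cup\{i\})$. Then $A$ is an equilibrium of quality $k$, while $\OPT=2k+1$. Let $k$ grow.

(ii) Take $M=m$ and $\lambda_j=1/2$ for all $j$. The total payment at $\q(X)$ is $\sum_{j:X_j\ge1}X_j\,\pi_j(X-\mathbf e_j)\le1$. For Poisson variables, its expectation equals $\sum_j\lambda_j\,\E[\pi_j(X)]$. Since $1-\lambda_j=\lambda_j$, Lemma~\ref{lem:poisson} applies. It gives an optimum of at least $(1-4\eps)m$ and an equilibrium with coverage at most $(1-e^{-1/2}+\eps)m$. Let $m$ grow, and then let $\eps$ tend to $0$.

(iii) The potential of $\q(X)$ is the sum of the payments that its agents receive on entering one at a time. By symmetry it is a function $g(X)$ of $X$ alone, and $\pi_j(X)=g(X+\mathbf e_j)-g(X)$. For real $\mu\in[\ln m,m]$, let $X$ have independent Poisson coordinates with means $\lambda_j=\max\{1-j/\mu,0\}$, and put $\bar g(\mu)=\E[g(X)]$. This function is continuous. By \eqref{eq:harm} and Jensen's inequality,
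\[
0\le\bar g(\mu)\le1+\ln(1+m).
\]
The derivative of $\E[g(X)]$ with respect to $\lambda_j$ is $\E[\pi_j(X)]$. Hence, for non-integer $\mu$,
\[
\mu\,\bar g'(\mu)=\sum_{j\le\lfloor\mu\rfloor}\frac j\mu\,\E[\pi_j(X)]=\sum_{j\le\lfloor\mu\rfloor}(1-\lambda_j)\,\E[\pi_j(X)].
\]
If this always exceeded $1+\eps$, we would have $\bar g(m)\ge(1+\eps)(\ln m-\ln\ln m)$, which is false for large $m$. So Lemma~\ref{lem:poisson} applies for some $\mu\ge\ln m$, with $M=\lfloor\mu\rfloor$. Since $\sum_{j\le M}(1-e^{j/\mu-1})=M/e+O(1)$, we conclude as in (ii).
\end{proof}

\begin{remark}\label{rem:gap}
Part (ii) cannot be improved without using the requirement that equilibria exist. For any objective, let $\widehat F(S)=\int_0^1e^{t/2}\varphi_S(t)\,dt/t$. As in Lemma~\ref{lem:score},
\[
\widehat D(\q):=\sum_i\widehat F(\q_i\mid\q_{-i})=\sqrt e\,v(\q)-\frac12\int_0^1e^{t/2}\varphi_{\q}(t)\,dt .
\]
Pay agent $i$ the amount $\widehat F(\q_i\mid\q_{-i})/(1+\widehat D(\q))$. A deviation changes $v(\q)$ and each $\varphi_{\q}(t)$ by at most $W$, so it changes $\widehat D$ by at most $3W$. At a pure equilibrium $\q$, the payments for deviating to an optimal profile $\y$ sum to at most $2$. Hence
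\[
2(\sqrt e-1)\,\OPT-\int_0^1e^{t/2}\varphi_{\q}(t)\,dt\le\sum_i\widehat F(\y_i\mid\q)\le2\big(1+\widehat D(\q)+3W\big),
\]
that is, $(\sqrt e-1)\,\OPT\le\sqrt e\,v(\q)+3W+1$. So this mechanism guarantees ratio $1/(1-e^{-1/2})$. We do not claim that it always has a pure equilibrium.
\end{remark}

\section{Conclusion and Future Directions}

With a pooled budget, and up to the work of a constant number of reviewers, pure equilibria and constant approximations can be obtained together for any number of proposals and quality levels. For quality, the optimal ratio is $2$. For coverage, the optimal ratio among symmetric mechanisms that always have a pure equilibrium lies between $1/(1-e^{-1/2})$ and $e$, and we have not determined it. By Theorem~\ref{thm:const} and Remark~\ref{rem:gap}, a better mechanism would have to give up exact potentials even for single reviews, and a better lower bound would have to exploit existence.

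Three other questions remain. Theorem~\ref{thm:ramsey} leaves room for a mechanism whose payments are weakly monotone, which would be easier to explain to reviewers than ours. Theorem~\ref{thm:pot} leaves room for a mechanism with an ordinal potential, under which better responses would always converge. Finally, we have assumed that each reviewer uses one identity, and it would be useful to know whether the scale of a crowd can be elicited when reviewers may split their work among several.

\end{document}
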